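# WORST-CASE RATES FOR PARTIAL LEAST SQUARES PREDICTION AND THE NUMBER OF COMPONENTS THEY REQUIRE

Claude

*Autonomous unpublished manuscript*

We determine, up to constants, the worst-case prediction error of partial least squares (PLS) with at most $k$ components in normal regressions whose predictor envelope has fixed dimension $d$. The worst case is taken over the covariance of the irrelevant predictor variation. Suppose that this covariance has trace at most $\kappa$, that the $d$ relevant eigenvalues are separated and of order $\eta\le\kappa$, and that each of them, like the error, accounts for a fixed share of the response variance. Then, for every $k\ge d$, the worst-case error has order $\min[1,\{\kappa/(n\eta)\}^{1/2}\{1+\kappa/(k^3\eta)\}^{d-1/2}]$. The two rates of Cook and Forzani are the two ends of this curve, so their factor $(\kappa/\eta)^d$ cannot be improved. Reaching the minimax rate takes of order $(\kappa/\eta)^{1/3}$ components even when $d=1$, however the components are weighted. We also obtain the exact dependence on the collinearity of the components.

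*MSC2020 subject classifications.* Primary 62J05; secondary 62C20, 65F10.

*Key words and phrases.* Conjugate gradients, envelopes, Krylov spaces, lower bounds.

## 1. Introduction.

Partial least squares (PLS) regression fits a linear model on a few linear combinations of the predictors, called components. With a univariate response the components span a Krylov space [14] and the fits are conjugate gradient iterates [21]. In the population the algorithm ends after $d$ steps, where $d$ is the dimension of the predictor envelope [11]. It is therefore natural to regard $d$ as the correct number of components.

Chun and Keleş [8] found PLS to be inconsistent in a model with bounded eigenvalues unless the number of predictors $p$ is small relative to the sample size $n$. Cook and Forzani [9, 10] showed that the picture changes when the signal grows. Their bounds involve the total predictor variance $\eta$ inside the envelope, the total variance $\kappa$ outside it, and a measure $\rho$ of collinearity among the population components. With $\phi=\kappa/(n\eta)$, the orders given in [10] for the error of $d$-component PLS are

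$$\rho/\sqrt n+(\rho/n)^{1/2}(\kappa/\eta)^d\qquad\text{and}\qquad \rho/\sqrt n+(\rho\phi)^{1/2}.\tag{1.1}$$

The first is general. The second requires a moment condition on the irrelevant eigenvalues.

These orders are far apart. The first was derived by bounding traces of powers by powers of traces, so it might be taken for an artifact of the proof, or for a defect that a few extra components would cure. We show that it is neither. For a regular signal (Section 4.1) with eigenvalues of order $\eta\le\kappa$, the best PLS fit with at most $k\ge d$ components has worst-case error of order

$$\min\left\{1,\ \sqrt\phi\,\Big(1+\frac{\kappa}{k^3\eta}\Big)^{d-1/2}\right\}.\tag{1.2}$$

For bounded $k$ this gives the first order in (1.1). It falls to the second only when $k$ reaches $(\kappa/\eta)^{1/3}$. The lower bound holds for every estimator built linearly from the first $k$ components, and ordinary PLS with a stopping rule attains it. Our general formula also covers relevant eigenvalues of different orders. It gives the exact role of $\rho$ under a normalization of the signal, and we show that the printed bounds (1.1) can fail without that normalization.

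Work since [10] includes limit distributions for one component [5], fixed-design upper bounds for several components [7], and perturbation bounds in latent factor models [12]. Minimax theory under source conditions is developed in [3, 6]. Hucker, Reiß and Stark [15] compared the interpolated conjugate gradient path with gradient flow. In our setting their comparison leaves a logarithmic factor and does not count components. Lu, Goodhill and Hu [19] reweighted the components by cross validation, and showed that of order $\log n$ suffice to approach the best analytic spectral filter when the spectrum is bounded and $p\asymp n$. We know of no earlier lower bound matching the first order in (1.1), and no earlier determination of the dependence on $k$ in this model.

Several of our tools are borrowed. The stopping rule is Hanke's [13], and dividing a residual polynomial by its first linear factor is Nemirovskii's device [20]. Spending some roots on large eigenvalues and the rest on a Chebyshev polynomial is classical [2, 13], and the same balance produces cube roots in low-rank approximation [4] and quadratic optimization [18]. We locate sample eigenvalues by a relative perturbation argument in the spirit of [16]. The main new ingredients are a least favorable spectrum with graded multiplicities and a root-exchange argument that removes the logarithm from the upper bound.

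Sections 2 and 3 give the setting and the objective. Section 4 introduces the quantities that govern the rate, and Section 5 states the main results. The examples behind the lower bounds are in Section 6, and Section 7 discusses scope. All proofs are in the Supplement that follows.

## 2. Review of PLS and envelopes.

Let $(y,X)\in\mathbb R\times\mathbb R^p$ be nonsingular normal, with

$$y=E(y)+\beta^T\{X-E(X)\}+\tau Z,$$

where $\beta\ne0$ and $Z$ is standard normal and independent of $X$. We scale the response so that $\operatorname{var}(y)=1$, and write $\Sigma=\operatorname{var}(X)$ and $\sigma=\operatorname{cov}(X,y)=\Sigma\beta$. The data are $n+1$ independent copies of $(y,X)$. The centered sample moments $\hat\Sigma$, $\hat\sigma$ and $s_y^2$ use the divisor $n$, so they are distributed as the raw moments of $n$ observations with mean zero. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|b\|_A^2=b^TAb$.

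Let $\mathcal K_0=\{0\}$ and $\mathcal K_j=\operatorname{span}(\hat\sigma,\hat\Sigma\hat\sigma,\dots,\hat\Sigma^{j-1}\hat\sigma)$. The $j$-component PLS estimator is

$$\hat\beta_j=\arg\min_{b\in\mathcal K_j}\,(b^T\hat\Sigma b-2b^T\hat\sigma).\tag{2.1}$$

It is unique because $\mathcal K_j$ lies in the range of $\hat\Sigma$.

Write $\beta=\beta^{(1)}+\dots+\beta^{(d)}$ for the nonzero projections of $\beta$ onto the eigenspaces of $\Sigma$, with eigenvalues $\lambda_1>\dots>\lambda_d$. These projections span the envelope. As in [10], $\Sigma_H$ and $\Sigma_{H_0}$ denote the restrictions of $\Sigma$ to the envelope and to its orthogonal complement.

## 3. Objective.

We measure the error of a coefficient vector $b$ by

$$V(b)=\|b-\beta\|_\Sigma .$$

The quantity $D_N$ of [10] is $(\hat\beta_d-\beta)^T\{X_{\rm new}-E(X)\}$ at an independent observation. Given the data it is normal with mean zero and standard deviation $V(\hat\beta_d)$, so upper and lower bounds in probability for $V$ apply to it as well.

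Our goal is to find the order of $\min_{j\le k}V(\hat\beta_j)$ when the signal is held fixed and $\Sigma_{H_0}$ is least favorable. The budget $k$ may depend on $n$ in any way.

## 4. Governing quantities.

**4.1. Signal.** Let $v_i=\|\beta^{(i)}\|_\Sigma^2$, so that $v_1+\dots+v_d+\tau^2=1$. We call $(\lambda_i,v_i)_{i\le d}$ the *signal* and put $\eta=\operatorname{tr}(\Sigma_H)=\sum_i\lambda_i$. For $0<\gamma<1$, the signal is *$\gamma$-regular* if

$$\tau^2\ge\gamma,\qquad v_i\ge\gamma\quad(i\le d),\qquad \lambda_{i+1}\le(1-\gamma)\lambda_i\quad(i<d).$$

Regularity prevents the regression from being close to one with a smaller envelope. It allows eigenvalues of very different orders.

**4.2. Noise.** Given a signal and numbers $\eta\le\omega\le\kappa$, let $\mathcal M$ be the class of regressions, of any dimension, that have this signal and satisfy

$$\operatorname{tr}(\Sigma_{H_0})\le\kappa,\qquad\|\Sigma_{H_0}\|\le\omega .$$

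When $\omega=\kappa$, only the trace is restricted. We continue to write $\phi=\kappa/(n\eta)$.

**4.3. Resolution.** For $d\le k\le\infty$ define

$$t_k=\min\Big(\frac{\kappa}{k^3},\frac{\omega}{k^2}\Big),\qquad 
r_k^2=\frac{\kappa}{n\lambda_d}\Big(1+\frac{t_k}{\lambda_d}\Big)\prod_{i<d}\Big(1+\frac{t_k}{\lambda_i}\Big)^2,\tag{4.1}$$

with $t_\infty=0$. Informally, $t_k$ is the finest scale near zero that a polynomial of degree $k$ can resolve while staying bounded on the noise spectrum. Every relevant eigenvalue below that scale inflates the error.

**4.4. Collinearity.** Let $G=(\sigma,\Sigma\sigma,\dots,\Sigma^{d-1}\sigma)$, let $\mathcal C$ be the correlation matrix of $G^TX$, and let $\rho=\operatorname{tr}(\mathcal C^{-1})$. The next proposition converts (4.1) into the quantities used in [10]. It needs the normalization

$$\|\sigma\|^2\ge\gamma\eta,\tag{4.2}$$

which every $\gamma$-regular signal satisfies because $\|\sigma\|^2=\sum_iv_i\lambda_i$.

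**PROPOSITION 1.** *Let $u=t_k/\eta$. Under (4.2),*

$$r_k^2\le C\phi\{\rho^{1/2}+\rho\,u(1+u)^{2d-2}\},\tag{4.3}$$

*where $C$ depends only on $d$ and $\gamma$. Conversely, take any $\eta>0$ and $\rho_0\ge1$, with $\rho_0=1$ if $d=1$. There is a $(d+1)^{-1}$-regular signal with this $\eta$ and with $\rho\asymp\rho_0$ for which the two sides of (4.3) have the same order. The implied constants depend only on $d$.*

**4.5. Standing conditions.** All general statements below assume:

C1. The normal model of Section 2 holds, with $\operatorname{var}(y)=1$.

C2. The envelope dimension $d$ is fixed, and constants may depend on it.

C3. $\eta\le\omega\le\kappa$ and $d\le k\le\infty$.

No relation between $n$ and $p$ is imposed.

## 5. Rates of prediction.

**5.1. Matching bounds.** The first theorem is the lower bound.

**THEOREM 1.** *Suppose the signal is $\gamma$-regular and $0<\varepsilon<1$. There is $c=c(d,\gamma,\varepsilon)>0$ such that each of the following holds, with probability at least $1-\varepsilon$, in some regression of $\mathcal M$ with $\operatorname{tr}(\Sigma_{H_0})\ge c\kappa$.*

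I. *$\min_{j\le k}V(\hat\beta_j)\ge c\min(1,r_k)$.*

II. *For any given estimator $\tilde\beta$ with values in $\mathcal K_k$, $V(\tilde\beta)\ge c\min(1,r_k)$.*

III. *For any given estimator $\tilde\beta$ whatsoever, $V(\tilde\beta)\ge c\min(1,r_\infty)$.*

Part I covers every way of choosing the number of components, including one that knows $\beta$. Part II covers every way of reweighting or penalizing the components.

For the upper bound, define

$$M_j=\min_{b\in\mathcal K_j}\|\hat\sigma-\hat\Sigma b\|^2,\qquad 
J=\min\{j\ge0:M_j\le\Gamma s_y^2\operatorname{tr}(\hat\Sigma)/n\}.$$

The vectors $\hat\sigma-\hat\Sigma\hat\beta_i$ are orthogonal, so $M_j^{-1}=\sum_{i=0}^j\|\hat\sigma-\hat\Sigma\hat\beta_i\|^{-2}$. Thus $J$ can be read from the PLS path without knowing $\kappa$, $\omega$ or the $\lambda_i$.

**THEOREM 2.** *For $0<\varepsilon<1$ there are $\Gamma$, $C$ and $n_0$, depending only on $d$ and $\varepsilon$, with the following property. For every signal, regular or not, and every regression in $\mathcal M$, if $n\ge n_0$ and $r_k\le1$ then*

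$$P\{V(\hat\beta_{\min(J,k)})\le Cr_k\}\ge1-\varepsilon .$$

Since $V(\hat\beta_0)\le1$, the two theorems show that $\min(1,r_k)$ is the exact worst-case order of $\min_{j\le k}V(\hat\beta_j)$ for every regular signal. They also show that, when $r_\infty\le1$, the stopped estimator $\hat\beta_J$ attains the minimax order $r_\infty=\{\kappa/(n\lambda_d)\}^{1/2}$. By Proposition 1 this order is at most $\rho^{1/4}\sqrt\phi$, and the exponent $1/4$ is best possible for $d\ge2$.

**5.2. The number of components.** When $\omega=\kappa$ and $\lambda_1\asymp\lambda_d$, the order $\min(1,r_k)$ is (1.2). The following is then immediate.

**COROLLARY 1.** *Consider $\gamma$-regular signals with $\lambda_1\asymp\lambda_d$, $\omega=\kappa$ and $\phi\to0$. Uniformly over $\mathcal M$, the best PLS fit with at most $k$ components:*

I. *is consistent if and only if $k^3\big/\{(\kappa/\eta)\,\phi^{1/(2d-1)}\}\to\infty$;*

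II. *has error $O_p(\sqrt\phi)$ if and only if $\kappa/\eta=O(k^3)$.*

For instance, let $d=1$ and $\kappa/\eta=n^{3/4}$. One component is exact in the population. In the sample, uniform consistency requires $k/n^{1/6}\to\infty$, and the minimax rate requires of order $n^{1/4}$ components.

**5.3. Exactly $d$ components.** We now return to the estimator studied in [10].

**THEOREM 3.** *Consider a sequence of regressions, each in its class $\mathcal M$, that satisfy (4.2) with fixed $\gamma$. If $\bar r:=(\rho\phi)^{1/2}(\omega/\eta)^{d-1/2}\to0$, then $V(\hat\beta_d)=O_p(\bar r)$. In particular, provided the stated order tends to zero:*

I. *With no restriction on the noise beyond its trace, $V(\hat\beta_d)=O_p\{(\rho/n)^{1/2}(\kappa/\eta)^d\}$.*

II. *If $\|\Sigma_{H_0}\|=O(\eta)$, then $V(\hat\beta_d)=O_p\{(\rho\phi)^{1/2}\}$.*

*For all sequences $\eta\le\omega\le\kappa$ and every prescribed order of $\rho$ ($\rho=1$ if $d=1$) with $\bar r\to0$, there are such regressions in which $V(\hat\beta_d)$ has exact order $\bar r$ in probability.*

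In these settings the term $\rho/\sqrt n$ in (1.1) can be deleted, and the remaining term cannot be improved. The case $\eta=\omega=1$ satisfies the moment condition of Theorem 2 in [10], so $(\rho\phi)^{1/2}$ is attained under that condition too.

## 6. Examples.

**6.1. A least favorable spectrum.** Fix a finite $k$, a scale $T>0$ and a number $N\ge k^3$. Define the set of *sites*

$$\mathcal X=\{2^{-5},2^{-4},\dots,2^{-1}\}\cup\{1,2,\dots,k\},$$

and put $\bar x=\max(x,1)$ and $m_x=\lceil N\bar x^{-4}\rceil$. Let $\Sigma_{H_0}$ have the eigenvalue $Tx^2$ with multiplicity $m_x+d$ for each $x\in\mathcal X$. Since $\sum x^2\bar x^{-4}\le2$ and $\sum x^2\le2N$,

$$p\asymp N,\qquad NT\le\operatorname{tr}(\Sigma_{H_0})\le(2d+4)NT,\qquad\|\Sigma_{H_0}\|=Tk^2.\tag{6.1}$$

Write $\Pi(t)=\prod_{i=1}^d(1+t/\lambda_i)$.

**PROPOSITION 2.** *Combine this noise with any $\gamma$-regular signal. There are positive $c$, $c_0$ and $C_0\ge1$, depending only on $(d,\gamma,\varepsilon)$, such that if $N\le c_0n$ and $T\ge C_0\lambda_d$ then, with probability at least $1-\varepsilon$,*

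$$\inf_{b\in\mathcal K_k}V(b)\ge c\min\{1,(N/n)^{1/2}\,\Pi(T)\}.$$

The quadratic spacing leaves no gap that a polynomial of degree $k$ can exploit. The multiplicities place a fixed fraction of the trace at the scale $T$, where it does the most harm. The failure belongs to the Krylov space itself. In the example following Corollary 1, with $k\asymp n^{1/6}$, the construction has $p\asymp n^{1/2}$. Ordinary least squares then converges at the rate $n^{-1/4}$, while no choice of vector in $\mathcal K_k$ is consistent.

**6.2. A tied eigenvalue.** The floor $r_\infty$ comes from a standard Fano argument.

**PROPOSITION 3.** *Suppose that $\lambda_d$ has multiplicity at least $N+1\ge2$ in $\Sigma$, and that $v_d,\tau^2\ge\gamma$. Given at most $N+d+1$ estimators, $\beta^{(d)}$ can be rotated within its eigenspace so that, with probability at least $1-\varepsilon$, all of them have error at least $c\min\{1,(N/n)^{1/2}\}$. Here $c=c(d,\gamma,\varepsilon)>0$.*

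**6.3. Compound symmetry.** Let $\Sigma=(I_p+1_p1_p^T)/2$. Its eigenvalues are $(p+1)/2$, once, and $1/2$, with multiplicity $p-1$.

First suppose that $d=2$ and the signal is regular, as in Section 4.6.3 of [10]. Then $\eta\asymp\kappa\asymp p$ and $\rho\asymp p^2$, and (1.1) asks for $n\gg p^4$. Theorem 3 shows that $n\gg p^2$ suffices for two components. Theorem 2 gives the stopped estimator the order $(p/n)^{1/2}$ when $n\gg p$, and Proposition 3 shows that this cannot be improved.

Next take $\sigma=(1/2,0,\dots,0)^T$, which violates (4.2). Then $d=2$, $v_2=(p-1)/(2p)$ and $\tau^2\ge1/2$. For $h=1,2,3$ the numbers $2^{h+2}\sigma^T\Sigma^h\sigma$ are $2$, $p+3$ and $p^2+3p+4$. The squared off-diagonal entry of $\mathcal C$ therefore tends to $1/2$, and $\rho\to4$. Also $\eta\asymp\operatorname{tr}(\Sigma_{H_0})\asymp p$, and all noise eigenvalues equal $1/2$. Conditions C1–C5 of [10] hold, and both orders in (1.1) equal $n^{-1/2}$.

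However, PLS is equivariant under orthogonal transformations, so the law of its errors does not change when $\beta^{(2)}$ is rotated. Proposition 3, with $N=p-2$ and the estimators $\hat\beta_0,\dots,\hat\beta_p$, shows that every PLS fit has error of order at least $\min\{1,(p/n)^{1/2}\}$. For $p=n$ none is consistent. Hence Theorems 1 and 2 of [10], as printed, need an additional hypothesis such as (4.2).

## 7. Discussion.

**7.1. The role of $d$.** The envelope dimension counts the components needed to represent $\beta$. In a sample, further components are needed to cancel chance correlations between the response and irrelevant directions of high variance. Corollary 1 shows that the second count can dominate. The dimension $d$ then determines how quickly the error grows when too few components are used.

**7.2. Scope.** The lower bounds are worst-case statements, and the least favorable regression changes with $n$ and $k$. We required $\omega\ge\eta$. When all noise eigenvalues are much smaller than the relevant ones, our upper bounds remain valid but are not claimed to be sharp; see [9] for finer results when $d=1$. The condition in Theorem 3.II and the moment condition in [10] both cover bounded noise eigenvalues with $\eta\ge1$, but neither implies the other. We have not optimized the constants in $d$, and $\Gamma$ is not offered as a practical calibration.

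## SUPPLEMENT: PROOFS

Throughout, $c$ and $C$ are positive constants that depend at most on $(d,\gamma,\varepsilon)$ and may change from line to line. In Sections S4 and S5 they do not depend on $\gamma$. We write $A=\hat\Sigma$.

Every $b\in\mathcal K_k$ has the form $b=q(A)\hat\sigma$ with $\deg q<k$. Its *residual polynomial* $R(t)=1-tq(t)$ has degree at most $k$ and satisfies $R(0)=1$ and $\hat\sigma-Ab=R(A)\hat\sigma$.

We use the following theorem of Koltchinskii and Lounici [17]. If $\hat\Omega$ is the raw second moment matrix of $n$ independent $N(0,\Omega)$ vectors and $u\ge1$, then with probability at least $1-e^{-u}$,

$$\|\hat\Omega-\Omega\|\le C\{(\|\Omega\|B/n)^{1/2}+B/n\},\qquad B=\operatorname{tr}(\Omega)+u\|\Omega\|,\tag{S.1}$$

where $C$ is absolute.

### S1. An interpolation inequality.

For $x\in\mathcal X$ let $h_x=\min(x,1)/4$ and $I_x=[(x-h_x)^2,(x+h_x)^2]$. These windows are disjoint.

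**LEMMA S1.** *For any points $t_x\in I_x$ and any polynomial $Q$ of degree at most $k$,*

$$\max_{s\in\mathbb C,\ |s|\le4}|Q(s)|\le C\max_{x\in\mathcal X}\bar x^{-4}|Q(t_x)|,$$

*where $C$ is absolute.*

PROOF. The Lagrange basis polynomial for the node $t_x$ has modulus $\prod_{x'\ne x}|1-s/t_{x'}|/D_x$, where

$$D_x=\prod_{x'\ne x}|1-t_x/t_{x'}|.$$

For $|s|\le4$ the numerator is at most $\exp(4\sum_{x'}1/t_{x'})\le C$. Since $\sum_x\bar x^{4-7}\le C$, it suffices to prove $D_x\ge c\bar x^7$.

If $x<1$, the other four small sites contribute at least a constant to $D_x$. The integer sites contribute at least $\prod_{m\ge1}\{1-(5/8)^2(m-1/4)^{-2}\}>0$.

Now let $x=l$ be an integer. Each of the five small sites contributes at least $(8/5)^2(l-1/4)^2-1\ge11l^2/25$, for a total of at least $cl^{10}$. If the remaining nodes were exact squares, they would contribute

$$\prod_{m\le k,\ m\ne l}\Big|1-\frac{l^2}{m^2}\Big|=\frac{(k-l)!\,(k+l)!}{2\,(k!)^2}\ge\frac12 .$$

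It remains to bound the ratios $f_m=|1-t_l/t_m|/|1-l^2/m^2|$. For $m\le2l$ with $m\ne l$,

$$f_m\ge\Big(1-\frac1{2|m-l|}\Big)\Big(1-\frac1{2(m+l)}\Big)\Big(1+\frac1{4m}\Big)^{-2}\ge\exp\Big(-\frac1{|m-l|}-\frac1{m+l}-\frac1{2m}\Big).$$

The product of these ratios is at least $cl^{-5/2}$. For $m>2l$ we have $t_l/t_m\le(l^2+2l)/m^2$, so $f_m\ge1-3l/m^2\ge\exp(-6l/m^2)$. The product of these is at least $e^{-3}$. Thus $D_l\ge cl^{10-5/2}\ge cl^7$. □

### S2. Proof of Proposition 2.

Put $\nu=(N/n)^{1/2}$ and $W=\Sigma^{-1/2}A\Sigma^{-1/2}$. Steps 1–3 establish finitely many events, each of probability as close to one as we wish once the constants are chosen and $c_0$ is small. Step 4 is deterministic. To begin, (S.1) and $p\le CN$ allow us to assume

$$\|W-I\|\le C\nu\le1/2.\tag{S.2}$$

*Step 1. Each window $TI_x$ contains at least $m_x$ eigenvalues of $A$.* Work in an eigenbasis of $\Sigma$ adapted to the envelope. Let $A_0$ and $W_0$ be the noise blocks of $A$ and $W$. For an endpoint $w=x\pm h_x$, set

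$$D=I-Tw^2\Sigma_{H_0}^{-1},\qquad\Omega=|D|^{-1}.$$

Then $A_0-Tw^2I$ is congruent to

$$\operatorname{sign}(D)+\Omega^{1/2}(W_0-I)\Omega^{1/2}.\tag{S.3}$$

If the second term has norm less than one, then $Tw^2$ is not an eigenvalue of $A_0$, and $A_0$ and $\Sigma_{H_0}$ have equally many eigenvalues above it.

We claim that

$$\|\Omega\|\le10\bar x,\qquad\operatorname{tr}(\Omega)\le CN/\bar x.\tag{S.4}$$

The entry of $\Omega$ at the site $x'$ is $x'^2/|x'^2-w^2|\le x'/|x'-w|$. This is at most $2$ if $x'\ge2w$. Otherwise it is at most $x'/h_{x'}=4\max(x',1)\le10\bar x$. This proves the first bound, and also the second when $\bar x=1$.

For $x\ge2$, the sites $x'\le w/2$ have entries at most $4x'^2/(3w^2)$. By (6.1) they contribute at most $CN/x^2$ to the trace. The sites $x'>w/2$ are integers with multiplicity at most $(d+2)N/x'^3$, because $x'^3\le k^3\le N$. Their total multiplicity is at most $CN/x^2$, so they contribute at most $CN/x$. This proves (S.4).

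Apply (S.1) to $\Omega$ with $u=u_0+\bar x$. Since $\bar x^3\le N$, both $B$ and $\|\Omega\|B$ are at most $C(1+u_0)N$. The second term of (S.3) therefore has norm less than one if $c_0$ is small. Over all endpoints, the failure probabilities sum to at most $5e^{-u_0}$.

On the resulting event, $A_0$ has $m_x+d$ eigenvalues in $TI_x$. It is a principal submatrix of $A$ of codimension $d$, so Cauchy's interlacing theorem leaves at least $m_x$ eigenvalues of $A$ in $TI_x$.

*Step 2. The response has mass in every noise window.* Let

$$z=A^{-1/2}\hat\sigma=A^{1/2}\beta+\zeta .$$

Given the predictors, $\zeta\sim N(0,\tau^2I_p/n)$. By Markov's inequality we may assume $\|\zeta\|\le C\nu$.

Let $P_x$ be the spectral projection of $A$ for $TI_x$. A shift cannot increase the normal measure of a centered ball [1]. Together with the Chernoff bound, this gives, for $0<s\le1/e$ and conditionally on predictors satisfying Step 1,

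$$P\{\|P_xz\|^2\le s\tau^2m_x/n\}\le P(\chi^2_{m_x}\le sm_x)\le(es)^{1/2}.$$

Take $s=s_0\bar x^{-4}$ and sum over $x$. Outside an event of probability $7(es_0)^{1/2}$,

$$\|P_xz\|\ge c\nu\bar x^{-4}\quad\text{for all }x\in\mathcal X.\tag{S.5}$$

*Step 3. The response has mass near every relevant eigenvalue.* Let $I^{(i)}=\{t>0:|1-\lambda_i/t|\le\gamma/4\}$, with spectral projection $P^{(i)}$ for $A$. Any points $\theta_i\in I^{(i)}$ satisfy

$$\theta_i\le2\lambda_i,\qquad\theta_{i+1}\le(1-\gamma/2)\theta_i.\tag{S.6}$$

In particular the $I^{(i)}$ are disjoint. By (S.2), the vector

$$(I-\lambda_iA^{-1})A^{1/2}\beta^{(i)}=A^{-1/2}\Sigma^{1/2}(W-I)\Sigma^{1/2}\beta^{(i)}$$

has norm at most $C\nu$. Hence $\|(I-P^{(i)})A^{1/2}\beta^{(i)}\|\le C\nu$. Also $\|A^{1/2}\beta^{(i)}\|^2\ge\gamma/2$. For small $c_0$ it follows that

$$\|P^{(i)}z\|\ge(\gamma/2)^{1/2}-C\nu\ge\gamma^{1/2}/2.\tag{S.7}$$

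*Step 4. No residual polynomial is small in all the windows.* Take any $b\in\mathcal K_k$, with residual polynomial $R$, and let $\mathcal E=\|R(A)z\|$. Since $A^{1/2}(b-\beta)=\zeta-R(A)z$,

$$\mathcal E\le\sqrt2\,V(b)+C\nu.\tag{S.8}$$

Choose $t_x\in I_x$ to minimize $|R(Tt)|$ over $I_x$. By (S.5), $|R(Tt_x)|\le C\bar x^4\mathcal E/\nu$. Lemma S1 gives

$$\max_{|s|\le4T}|R(s)|\le C\mathcal E/\nu.\tag{S.9}$$

Likewise, (S.7) provides $\theta_i\in I^{(i)}$ with $|R(\theta_i)|\le C\mathcal E$.

Let $\mathcal I=\{i:\lambda_i\le T\}$ and $m=|\mathcal I|\ge1$. Since $R(0)=1$, the divided difference of $R$ at the points $0$ and $(\theta_i)_{i\in\mathcal I}$ is

$$\frac{(-1)^m}{\prod_{i\in\mathcal I}\theta_i}\Big\{1-\sum_{i\in\mathcal I}R(\theta_i)\prod_{j\in\mathcal I,\ j\ne i}\frac{\theta_j}{\theta_j-\theta_i}\Big\}.$$

By (S.6) the inner products over $j$ are bounded. So if $\mathcal E$ is below a suitable constant, the expression in braces is at least $1/2$.

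All the points lie in $[0,2T]$. Cauchy's formula on the circle $|s|=4T$ and (S.9) bound the same divided difference by $CT^{-m}\mathcal E/\nu$. Comparing the two bounds, and using $\Pi(T)\le2^d\prod_{i\in\mathcal I}(T/\lambda_i)$, we obtain in all cases

$$\mathcal E\ge c\min\{1,\nu\,\Pi(T)\}.$$

The minimum is at least $\nu\min(c_0^{-1/2},C_0)$. For small $c_0$ and large $C_0$, the term $C\nu$ in (S.8) is therefore at most half of this lower bound, and the proposition follows. □

The example can be placed in any larger dimension. By (S.5) the sample Krylov matrix has full column rank $k$. If independent predictors are appended and their variances tend to zero, the distance from $\beta$ to $\mathcal K_k$ therefore converges to its value without them. For small enough variances the conclusion persists with $c/2$ and $2\varepsilon$.

### S3. Proofs of Proposition 3 and Theorem 1.

PROOF OF PROPOSITION 3. Identify an $(N+1)$-dimensional subspace of the eigenspace with $\mathbb R^{N+1}$. Let $h=\min\{1,(N/n)^{1/2}\}$, draw $w$ uniformly from the ball of radius $h$ in $\mathbb R^N$, and set

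$$\beta^{(d)}=(v_d/\lambda_d)^{1/2}\big((1-\|w\|^2)^{1/2},\,w\big).$$

If $P_w$ is the law of the data, then

$$\mathrm{KL}(P_w,P_0)=(n+1)v_d\{1-(1-\|w\|^2)^{1/2}\}/\tau^2\le2N/\gamma .$$

Let $\mathcal S$ be the event that one of the estimators has error less than $a$. For fixed data, $\mathcal S$ confines $w$ to at most $N+d+1\le(d+2)^N$ balls of radius $a/\sqrt\gamma$. If the data were drawn from $P_0$ independently of $w$, then $\mathcal S$ would have probability at most $q=\{(d+2)a/(h\sqrt\gamma)\}^N$. The data processing inequality gives, under the actual joint law,

$$P(\mathcal S)\log(1/q)\le2N/\gamma+\log2 .$$

With $a=ch$ and $c$ small, $P(\mathcal S)\le\varepsilon$. The same bound then holds for some fixed $w$. □

PROOF OF THEOREM 1. First take $\Sigma_{H_0}=\lambda_dI_N$ with $N=\lfloor\kappa/\lambda_d\rfloor$. All rotations in Proposition 3 give regressions in $\mathcal M$ with noise trace at least $\kappa/2$. That proposition gives part III. Since $p=N+d$ and $\hat\beta_j=\hat\beta_p$ for $j\ge p$, it also gives parts I and II with $r_\infty$ in place of $r_k$. This settles $k=\infty$.

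For finite $k$, put $T=t_k/(2d+4)$ and now let $N=\kappa/t_k\ge k^3$. If $T<C_0\lambda_d$, then $r_k\le Cr_\infty$. If $T\ge C_0\lambda_d$ and $N>c_0n$, then $r_\infty^2\ge N/n>c_0$. In both cases $\min(1,r_k)\le C\min(1,r_\infty)$, and the first example suffices.

In the remaining case Proposition 2 applies. By (6.1) its regression lies in $\mathcal M$ and has noise trace at least $\kappa/(2d+4)$. Moreover,

$$r_k^2=\frac{\kappa\,\Pi(t_k)^2}{n(\lambda_d+t_k)}\le\frac Nn(2d+4)^{2d}\,\Pi(T)^2 .$$

This gives parts I and II. □

### S4. Deterministic bounds for the PLS path.

Multiplying $X$ by a scalar changes none of $J$, $V(\hat\beta_j)$ and $r_k$. In this section and the next we therefore take $\lambda_d=1$. Define

$$\delta=\|\hat\sigma-\sigma\|+\sum_i\|(A-\lambda_iI)\beta^{(i)}\|,\qquad\xi=\hat\sigma-A\beta,$$

$$g(t)=\min\{1,\min_i|1-t/\lambda_i|\},\qquad R_*(t)=\prod_i(1-t/\lambda_i),\qquad\Psi(t)=\frac{\Pi(t)}{(1+t)^{1/2}} .$$

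Because $\sigma=\sum_i\lambda_i\beta^{(i)}$,

$$\|\xi\|\le\delta,\qquad\|g(A)\hat\sigma\|\le\delta.\tag{S.10}$$

We also have $g\ge1/2$ on $[0,1/2]$ and $|R_*|\le g\Pi$ on $[0,\infty)$. The function $\Psi$ increases from $\Psi(0)=1$. It satisfies $\Psi(at)\le a^d\Psi(t)$ for $a\ge1$, and $\Psi(1+t)\le2^d\Psi(t)$. Finally, $r_k=(\kappa/n)^{1/2}\Psi(t_k)$.

For a polynomial $R(t)=\prod_l(1-t/\theta_l)$ with positive roots, put $\alpha(R)=\sum_l1/\theta_l$. Call $R$ *stable* if $\alpha(R)\le K:=67d+11$. The constant polynomial $1$ is stable.

**LEMMA S2.** *If $b$ has a stable residual polynomial $R$ and $e=b-\beta$, then*

$$\|e\|\le C(\delta+\|e\|_A),\qquad\|e\|_A\le C\{\delta+\|(I+A)^{-1/2}R(A)\hat\sigma\|\}.$$

PROOF. Let $P$ be the spectral projection of $A$ for $[0,1/K]$. On that interval $1-Kt\le R(t)\le1$, so $\|Pb\|\le K\|P\hat\sigma\|\le2K\delta$. Also $\|P\beta^{(i)}\|\le2\|(A-\lambda_iI)\beta^{(i)}\|$. Hence $\|Pe\|_A\le\|Pe\|\le(2K+2)\delta$.

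On the complementary subspace,

$$\|(I-P)e\|\le K^{1/2}\|e\|_A,\qquad\|(I-P)e\|_A\le(1+K)^{1/2}\|(I+A)^{-1/2}Ae\|.$$

Now use $Ae=\xi-R(A)\hat\sigma$ and (S.10). □

Let $R_j$ be the residual polynomial of $\hat\beta_j$, and let $S_j$ be that of the minimizer defining $M_j$. The next lemma shows that both remain stable until the stopping rule is triggered, however many components that takes.

**LEMMA S3.** *If $j\ge1$ and $M_{j-1}>(3d^d\delta)^2$, then $R_j$ and $S_j$ are stable.*

PROOF. Define the measure $\mu$ on $(0,\infty)$ by $\int f\,d\mu=\hat\sigma^Tf(A)\hat\sigma$. It has at least $j$ atoms because $M_{j-1}>0$. By the normal equations, $R_j$ and $S_j$ are orthogonal to all polynomials of degree less than $j$, under $\mu$ and $t\,d\mu$ respectively. Their roots are therefore positive. They are the min–max values, over $\deg f<j$, of the quotients $\mathcal Q_0$ and $\mathcal Q_1$ respectively, where

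$$\mathcal Q_h(f)=\int t^{h+1}f^2\,d\mu\Big/\int t^hf^2\,d\mu .$$

The Cauchy–Schwarz inequality gives $\mathcal Q_0\le\mathcal Q_1\le\mathcal Q_2$. In particular $\alpha(S_j)\le\alpha(R_j)$.

Let $\theta_1\le\dots\le\theta_j$ be the roots of $R_j$, and let $s_1\le\dots\le s_{j-1}$ be those of $S:=S_{j-1}$. The inequality $\mathcal Q_0\le\mathcal Q_1$ gives $s_1\ge\theta_1$. Restricting $\mathcal Q_0$ to multiples of $t$, a subspace of codimension one, produces $\mathcal Q_2$ on polynomials of degree less than $j-1$. Interlacing then gives $\theta_{l+1}\ge s_l$. Therefore

$$\alpha(S_j)\le\alpha(R_j)\le1/\theta_1+\alpha(S).\tag{S.11}$$

*The first root exceeds $1/4$.* Let $F(t)=R_j(t)/(1-t/\theta_1)$. Then $|F|\le1$ on $[0,2\theta_1]$, and orthogonality gives $\int F^2(1-t/\theta_1)\,d\mu=0$. Thus

$$\int_{t>2\theta_1}F^2d\mu\le\int_{t>\theta_1}F^2\Big(\frac t{\theta_1}-1\Big)d\mu=\int_{t\le\theta_1}F^2\Big(1-\frac t{\theta_1}\Big)d\mu\le\mu(0,\theta_1].$$

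Hence $M_{j-1}\le\int F^2d\mu\le2\mu(0,2\theta_1]$. If $\theta_1\le1/4$, then (S.10) bounds this by $8\delta^2$, contrary to the hypothesis. So $\theta_1>1/4$, and every $s_l>1/4$.

*Exchanging roots.* Call an index $m$ *crowded* if $(2/3)^{m-d}(9s_m)^d\le1/2$. This forces $m>d$. An index $l$ that is not crowded has $1/s_l\le27(2/3)^{l/d}$, so such indices contribute at most $67d$ to $\alpha(S)$ in total. If there is no crowded index, (S.11) completes the proof.

Otherwise let $m$ be the first crowded index. We claim that $\sum_{l>m}1/s_l<3$. Suppose not. Put $\Theta=3s_m/2$ and replace the $m$ smallest roots of $S$ by forming

$$\tilde S(t)=R_*(t)\,(1-t/\Theta)^{m-d}\prod_{l>m}(1-t/s_l).$$

This polynomial has degree $j-1$ and $\tilde S(0)=1$.

For $t\ge\Theta$, write $a=t/s_m-1$, so that $a\ge t/(3s_m)$. Each removed factor has modulus at least $a$. Since $t>3/8$, the new factors satisfy

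$$|1-t/\Theta|\le2a/3,\qquad|1-t/\lambda_i|\le3t\le9s_ma .$$

As $m$ is crowded, $|\tilde S(t)|\le|S(t)|/2$.

For $0\le t\le\Theta$, use $|1-x|\le e^{-x/3}$ on $[0,3/2]$. This gives

$$|\tilde S(t)|\le g(t)(1+t)^de^{-t}\le d^dg(t).$$

Thus $|\tilde S|\le d^dg+|S|/2$ on $[0,\infty)$, and

$$M_{j-1}^{1/2}\le\|\tilde S(A)\hat\sigma\|\le d^d\delta+M_{j-1}^{1/2}/2 .$$

This contradicts the hypothesis and proves the claim. Consequently $\alpha(S)\le67d+4+3$, and (S.11) gives $\alpha(R_j)\le K$. □

**LEMMA S4.** *Suppose that $\operatorname{tr}(A)\le a$ and $\|A\|\le a'$, where $a,a'\ge1$. Put $T_m=\min(a/m^3,a'/m^2)$. For each finite $k\ge d$ there is a stable $R$ of degree at most $k$ with*

$$\|(I+A)^{-1/2}R(A)\hat\sigma\|\le C\delta\,\Psi(T_k).$$

PROOF. Let $m\ge1$ be the largest integer with $d+(d+1)(m-1)\le k$ and $T_m\ge1$. By maximality, either $k\le(2d+1)m$ or $T_{m+1}<1$. In both cases $T_m\le C(1+T_k)$.

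Put $L=m^2T_m=\min(a/m,a')$. At most $m-1$ eigenvalues $a_l$ of $A$ exceed $L$. The identity

$$F(L\sin^2\vartheta)=\frac{\sin^2(m\vartheta)}{m^2\sin^2\vartheta}$$

defines a polynomial $F$ of degree $m-1$ with $F(0)=1$ and all roots in $(0,L]$. It satisfies $\alpha(F)=(m^2-1)/(3L)\le1$, and $0\le F(t)\le\min(1,T_m/t)$ on $[0,L]$. Take

$$R(t)=R_*(t)\,F(t)^d\prod_{a_l>L}(1-t/a_l).$$

Its degree is at most $k$, and $\alpha(R)\le2d+m/L\le2d+1$. At every eigenvalue $t$ of $A$,

$$(1+t)^{-1/2}|R(t)|\le g(t)\Psi(t)\min(1,T_m/t)^d\le g(t)\Psi(T_m)\le Cg(t)\Psi(T_k).$$

The conclusion follows from (S.10). □

### S5. Proof of Theorem 2.

Normal fourth moments give

$$E\|\hat\sigma-\sigma\|^2\le2\operatorname{tr}(\Sigma)/n,\qquad E\|(A-\Sigma)\beta^{(i)}\|^2\le2v_i\operatorname{tr}(\Sigma)/n .$$

The variables $s_y^2$ and $\operatorname{tr}(A)/\operatorname{tr}(\Sigma)$ have mean one and variance at most $2/n$. Next apply (S.1) to $\Omega=\Sigma(\Sigma+\lambda_0I)^{-1}$, where $\lambda_0=C_1\kappa/n$. Since $\operatorname{tr}(\Sigma)\le2\kappa$, we have $\|\Omega\|\le1$ and $\operatorname{tr}(\Omega)\le2n/C_1$.

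For large $C_1$ and $n_0$, the following therefore hold together with probability at least $1-\varepsilon$:

$$\begin{gathered}\delta^2\le C\operatorname{tr}(\Sigma)/n,\qquad s_y^2\in[\tfrac12,2],\qquad\operatorname{tr}(A)/\operatorname{tr}(\Sigma)\in[\tfrac12,2],\\
-\tfrac12(\Sigma+\lambda_0I)\le A-\Sigma\le\tfrac12(\Sigma+\lambda_0I).\end{gathered}\tag{S.12}$$

We work on this event. Let $\Delta^2=\Gamma s_y^2\operatorname{tr}(A)/n$, and fix $\Gamma$ large enough that $\Delta\ge3d^d\delta$. Because $\kappa/n\le r_k^2\le1\le\omega$, we have $\lambda_0\le C$ and

$$\delta\le\Delta\le C(\kappa/n)^{1/2},\qquad\operatorname{tr}(A)\le4\kappa,\qquad\|A\|\le C\omega.\tag{S.13}$$

Let $j=\min(J,k)$ and $e=\hat\beta_j-\beta$. Either $j=0$ or $M_{j-1}>\Delta^2$, so $R_j$ and $S_j$ are stable by Lemma S3.

We choose a comparison vector $\tilde b\in\mathcal K_j$. If $J\le k$, take the one with residual polynomial $S_J$, for which $\|S_J(A)\hat\sigma\|\le\Delta$. Otherwise take the one supplied by Lemma S4. In both cases Lemma S2 and (S.13) show that $\tilde e=\tilde b-\beta$ satisfies

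$$\|\tilde e\|+\|\tilde e\|_A\le C\Delta\Psi(t_k)\le Cr_k .$$

Up to an additive constant, the criterion in (2.1) equals $\|b-\beta\|_A^2-2\xi^T(b-\beta)$. Comparing its values at $\hat\beta_j$ and $\tilde b$, and applying the first inequality of Lemma S2 to $e$, gives

$$\|e\|_A^2\le\|\tilde e\|_A^2+2\delta(\|e\|+\|\tilde e\|)\le Cr_k^2+Cr_k\|e\|_A .$$

Hence $\|e\|_A\le Cr_k$, and then $\|e\|\le Cr_k$. Finally, (S.12) implies $\Sigma\le2A+\lambda_0I$, so

$$V(\hat\beta_j)^2\le2\|e\|_A^2+\lambda_0\|e\|^2\le Cr_k^2.\qquad\square$$

### S6. Proofs of Proposition 1 and Theorem 3.

We return to the original scale of $X$. Since $\sum_iv_i\le1$, Jensen's inequality and (4.2) give

$$\sigma^T\Sigma^{2m-1}\sigma=\sum_iv_i\lambda_i^{2m}\ge(\gamma\eta)^{2m}.$$

The smallest eigenvalue of $\mathcal C$ is at least $1/\rho$. So for all real $a_1,\dots,a_d$,

$$\Big\|\sum_{m=1}^da_m\Sigma^{m-1}\sigma\Big\|_\Sigma^2\ge\frac c\rho\sum_{m=1}^da_m^2\eta^{2m}.\tag{S.14}$$

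PROOF OF PROPOSITION 1. Write $\Pi(t)=1+\sum_{m=1}^da_mt^m$. The identity $\prod_i(I-\Sigma/\lambda_i)\beta=0$ says that $\beta=\sum_m(-1)^{m-1}a_m\Sigma^{m-1}\sigma$. As $\|\beta\|_\Sigma\le1$, (S.14) yields $a_m\le C\rho^{1/2}\eta^{-m}$. Using $1/\lambda_d\le a_1$,

$$r_k^2=\frac{\kappa\,\Pi(t_k)^2}{n(\lambda_d+t_k)}\le\frac{C\kappa}n\Big(a_1+\sum_ma_m^2t_k^{2m-1}\Big)\le C\phi\Big(\rho^{1/2}+\rho\sum_{m=1}^du^{2m-1}\Big).$$

This proves (4.3).

For the converse take $v_i=\tau^2=1/(d+1)$. If $d=1$, then $\rho=1$ and $r_k^2=\phi(1+u)$. If $d\ge2$, start with $\lambda_i=2^{-i}$ for $i<d$ and $\lambda_d=2^{-d}\rho_0^{-1/2}$. Then

$$G^T\Sigma G=(d+1)^{-1}U^T\operatorname{diag}(\lambda_i^2)\,U,\qquad U=(\lambda_i^{m-1})_{i,m\le d}.$$

The Vandermonde matrix $U$ has uniformly separated nodes in $[0,1]$, so $U$ and $U^{-1}$ are bounded. The diagonal entries of $G^T\Sigma G$ are of order one. Hence $\rho\asymp\lambda_d^{-2}\asymp\rho_0$.

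Rescale the eigenvalues to have sum $\eta$, which leaves $\rho$ unchanged. Then (4.1) gives

$$r_k^2\asymp\phi(\rho^{1/2}+\rho u)(1+u)^{2d-2}.$$

Considering $u\le1$ and $u>1$ separately shows that this has the order of the right side of (4.3). □

PROOF OF THEOREM 3. Since $t_d\asymp\omega\ge\eta$ and $\rho\ge1$, Proposition 1 gives $r_d\le C\bar r\to0$. Also $n\to\infty$, because $\bar r^2\ge1/n$. By Theorem 2 it is enough to show that eventually $J\ge d$ on the event (S.12). The bounds (S.13) do not depend on the scale of $X$.

Let $S(t)=\sum_{m=0}^{d-1}a_mt^m$ with $a_0=1$, and put $B=\max_m|a_m|\eta^m\ge1$. The vector $S(\Sigma)\sigma$ lies in the envelope, where $\Sigma\le\eta I$. By (S.14),

$$\|S(\Sigma)\sigma\|\ge cB(\eta/\rho)^{1/2}.$$

Next,

$$S(A)\hat\sigma-S(\Sigma)\sigma=S(A)(\hat\sigma-\sigma)+\sum_i\lambda_i\{S(A)-S(\lambda_i)I\}\beta^{(i)}.$$

Factor $A-\lambda_iI$ out of each brace and use $\|A\|\le C\omega$. The norm of this difference is then at most $CB\Delta(\omega/\eta)^{d-1}$. But

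$$\Delta^2(\omega/\eta)^{2d-2}\rho/\eta\le C\rho\phi(\omega/\eta)^{2d-2}\le C\bar r^2\to0 .$$

So eventually $\|S(A)\hat\sigma\|\ge c(\eta/\rho)^{1/2}>\Delta$ for every such $S$. Thus $M_{d-1}>\Delta^2$ and $J\ge d$, which proves the upper bound. Parts I and II are the cases $\omega=\kappa$ and $\omega\asymp\eta$.

For the signals constructed in Proposition 1 we have $r_d\asymp\bar r$. Theorem 1.I supplies the matching lower bound. □
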